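# The L¹ cost of a true moment constraint in L²-density estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kernel estimate can be made to respect a known moment by an $L^2$ projection, which never increases its $L^2$ error. We show that this operation can slow its $L^1$ convergence by a power of the sample size. We impose the exact value of $E|X|^k$ and consider densities on $\mathbb R^d$ with $s$ integrable derivatives and a bounded moment of order $p$, where $p\ge k$ and $p>d$. For every continuous, compactly supported kernel of order at least $s$ that takes negative values, we determine the worst-case $L^1$ risk of the projection up to constants, for deterministic bandwidths in the usual range. The usual bias $h^s$ is replaced by $h^\sigma$, with an explicit $\sigma<s$ that can even vanish. Non-negative kernels suffer no such loss. For signed kernels, an explicit truncation restores the usual rate.

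## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be independent with density $f$ on $\mathbb R^d$, and let
$$\hat f(x)=\frac1{Nh^d}\sum_{i=1}^N K\Big(\frac{x-X_i}h\Big).$$
A signed kernel $K$ reduces the bias, but $\hat f$ must then be corrected into a density. This can be done without increasing the $L^2$ error [5], [6] or the $L^1$ error [3]. Musso and Oudjane [9], extending [12], project $\hat f$ in $L^2$ on the densities that satisfy prescribed linear constraints. They note an $L^1$ improvement for a support constraint, and they report a favourable $L^1$ comparison in a simulation with a mean constraint.

This suggests a question. *If the imposed moment is exactly true, does the projection keep the $L^1$ rate of $\hat f$?*

For signed kernels the answer is no. Under the assumptions of Section 2.3, the $L^1$ risk of $\hat f$ is $O(h^s+(Nh^d)^{-1/2})$. We prove that the worst-case risk of its projection has exact order $h^\sigma+(Nh^d)^{-1/2}$, for small $h\ge N^{-1/d}$, where
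$$\sigma=s-\min\Big\{\frac{sk}p,\ \frac{kd}{2k+d}\Big(1+\frac sp\Big)\Big\}<s.\tag{1}$$
A polynomial loss also occurs at a single smooth density, for all large $N$.

Moment information has also been imposed by reweighting the sample [7], which can reduce the variance of a kernel estimate [11]. In finite dimension, a projection on valid restrictions can increase risk [4]. Heavy tails are known to slow the log-concave projection under misspecification [1], whereas our constraint is correctly specified. We know of no earlier result on the $L^1$ rate of the moment-constrained projection of [9].

## 2. GENERAL FRAMEWORK

### 2.1 Motivation

The following informal picture guides the proofs.

- **Negative lobes:** a remote cluster of observations produces a peak surrounded by negative values. Clipping them adds little mass, but a much larger amount of moment.
- **Cost of the repair:** lowering the peak would restore the moment. This is expensive in $L^2$, because the peak is narrow.
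- **Transfer to the bulk:** the projection prefers to move a larger mass towards the origin, spread over a wide region. This is cheap in $L^2$ and expensive in $L^1$.

### 2.2 General formulation

Let $C\subset\mathbb R^d$ be a closed convex cone with non-empty interior, for instance $\mathbb R^d$ or the half-line. Let $\mathcal P$ be the set of probability densities vanishing outside $C$. Fix $k>0$, put $\varphi(x)=|x|^k$, and for $\mu>0$ define
$$S_\mu=\Big\{g\in\mathcal P\cap L^2:\int\varphi g=\mu\Big\},\qquad \bar S_\mu=\Big\{g\in\mathcal P\cap L^2:\int\varphi g\le\mu\Big\}.$$
This is the two-constraint problem of [9, Section 3.3] on $C$. The constraint set is assumed closed there, which can fail on unbounded domains (see also [8, Section 5.2]). We therefore project on its closure, and first check that the positive-part formula of [9] remains valid.

**Proposition 2.1.** *The $L^2$ closure of $S_\mu$ is $\bar S_\mu$. The projection $\Pi u$ of any $u\in L^2$ on $\bar S_\mu$ has the form*
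$$\Pi u=(u-q)^+1_C,\qquad q=\alpha_1+\alpha_2\varphi,\qquad\alpha_2\ge0.\tag{2}$$
*If $\alpha_2>0$, then $\Pi u\in S_\mu$. If $\alpha_1<0$, then $\alpha_2>0$.*

PROOF The set $\bar S_\mu$ is closed by Fatou's lemma and the tightness given by the moment bound. Let $g\in\bar S_\mu$, $g_0\in S_\mu$ and $T>1$. Mix $g$ with $T^{-d}g_0(\cdot/T)$, choosing the weight so that the moment is $\mu$. As $T\to\infty$, this mixture tends to $g$ in $L^2$ and in $L^1$.

For $b>0$, there is a unique $a(b)$ such that $g_b=(u-a(b)-b\varphi)^+1_C$ has integral one. The inequality $(u-a)^+\le u^2/(4a)$, for $a>0$, bounds $a(b)$ from above. Integration over a bounded part of $C$ bounds it from below when $b$ is bounded. The same inequality gives domination at infinity, so $a(b)$ and $M(b)=\int\varphi g_b$ are continuous.

Pointwise minimization shows that $g_b$ minimizes $\frac12\|u-g\|_2^2+b\int\varphi g$ over $\mathcal P\cap L^2$. Comparison with densities concentrated near the origin gives $M(b)\to0$ as $b\to\infty$.

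If $M(b)=\mu$ for some $b$, then $g_b=\Pi u$. Otherwise every $g_b$ lies in $\bar S_\mu$ and satisfies $\|u-g_b\|_2^2\le\|u-\Pi u\|_2^2+2b\mu$. Hence $g_b\to\Pi u$ as $b\to0$, and a convergent subsequence of $a(b)$ gives (2) with $\alpha_2=0$. In this case integrability forces $\alpha_1\ge0$, because $C$ has infinite measure. ∎

### 2.3 Statistical model

Fix an integer $s\ge1$ and a real $p$ with $p\ge k$ and $p>d$. The kernel $K$ is continuous, is supported in the unit ball, has integral one, and has vanishing moments of orders $1,\dots,s-1$. It is called *signed* if it takes a negative value, which is necessarily the case when $s\ge3$. For a sufficiently large fixed $B$, let
$$\mathcal F=\Big\{f\in\mathcal P:\ \|f\|_{W^{s,1}(\mathbb R^d)}\le B,\ \int|x|^pf\le B\Big\}.$$
We study $g^*=\Pi\hat f$, always computed with the true value $\mu=\int\varphi f$.

The bandwidth $h\le1$ is deterministic. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,k,p,s,B,C,K$, but not on $f,N,h$. Balls are denoted by $\mathbb B(x,r)$. We write $K_h=h^{-d}K(\cdot/h)$ and
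$$\nu=(Nh^d)^{-1/2},\qquad\beta=K_h*f-f,\qquad\xi=\hat f-K_h*f,\qquad\|\xi\|_*^2=\int(1+|x|)^p\xi^2.$$
Taylor's formula, the pointwise variance bound and the Schwarz inequality (with $p>d$) give the standard estimates
$$\|\beta\|_1\lesssim h^s,\qquad E\|\xi\|_*^2\lesssim\nu^2,\qquad\|\xi\|_1\lesssim\|\xi\|_*.$$
Consequently
$$\sup_{f\in\mathcal F}E\|\hat f-f\|_1\lesssim h^s+\nu.\tag{3}$$

By the Sobolev embedding, $\mathcal F$ is bounded in $L^{1+1/d}$. There is thus an $M\ge1$ with $\int\min(f,M)\ge3/4$ on $\mathcal F$. Choose $\rho>0$ with $M|\mathbb B(0,2\rho)|\le1/4$, and put $\eta=1/(2M)$. Then
$$\int_{|x|\ge2\rho}\min(f,1)\ge\eta\qquad\text{for all }f\in\mathcal F.\tag{4}$$

## 3. CHARACTERIZATION OF THE L¹ RISK

The first subsection gives two upper bounds, and settles the case of non-negative kernels. The second shows that these bounds give the exact order for every signed kernel; this is our main result, Proposition 3.3. The third exhibits a loss at a single density. The last gives a correction that keeps the rate (3).

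### 3.1 Upper bounds

**Proposition 3.1.** *Let $\theta=d/(2k+d)$. For every $f\in\mathcal F$,*
$$E\|g^*-f\|_1\lesssim h^s+\nu+\|\varphi\beta\|_1^{\theta}\,\|\beta\|_2^{1-\theta},\tag{5}$$
$$E\|g^*-f\|_1\lesssim h^s+\nu+\int\varphi\,(K_h*f)^-.\tag{6}$$
*In particular, if $K\ge0$, then $g^*$ satisfies the same bound (3) as $\hat f$.*

The last term of (5) is the one occurring in Carlson-type inequalities [2]. Here it involves only the bias, so the term $\nu$ is not degraded.

PROOF Let $q$ be as in (2) and put $m=\int_Cq^-$. On $C$ we have $(g^*-f)^+\le(\hat f-f)^++q^-$. Since $g^*$, $\hat f$ and $f$ have integral one, and $\|g^*-f\|_1\le2$,
$$\|g^*-f\|_1\le\|\hat f-f\|_1+2\min(m,1).\tag{7}$$
We may assume $m>0$. Then $\alpha_1<0<\alpha_2$ and $\int\varphi g^*=\mu$. Write $q=H((|x|/R)^k-1)$ with $H,R>0$. Polar coordinates give, for a constant $c_0>0$,
$$m=c_0HR^d,\qquad\int_C(q^-)^2=(1-\theta)Hm.$$

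Let $r$ be either $f$ or $(K_h*f)^+1_C$, and set
$$e=\hat f-r,\qquad\varepsilon=\|e\|_1+\|r-f\|_1,\qquad\Gamma=\Big(\int\varphi r-\mu\Big)^+.$$
In both cases $\|r-f\|_1\le\|\beta\|_1$, so $\varepsilon\lesssim h^s+\|\xi\|_*$.

On $C$, put $v=g^*-r=\max(e-q,-r)$. The two constraints yield
$$\int_Cqv=\alpha_2\Big(\mu-\int\varphi r\Big)-H\Big(1-\int r\Big)\ge-\alpha_2\Gamma-H\|r-f\|_1.$$
Where $q<0$, we have $qv\le H|e|-q^2$. On $\Omega=C\cap\{|x|\ge R\}$, we have $q\ge0$ and $v\le(e-q/2)^+-\min(q/2,r)$. Therefore
$$(1-\theta)Hm+\int_\Omega q\min(q/2,r)\le H\varepsilon+\alpha_2\Gamma+\int_\Omega q\,(e-q/2)^+.\tag{8}$$
We will also use
$$\frac1H\int_\Omega\xi^2=\frac{c_0R^d}m\int_\Omega\xi^2\lesssim\frac{\|\xi\|_*^2}m.$$

To prove (5), take $r=f$, so that $\Gamma=0$ and $e=\beta+\xi$. On $\Omega$,
$$q(e-q/2)^+\le q(\beta-q/4)^++q(\xi-q/4)^+\le\min(\alpha_2\varphi|\beta|,\beta^2)+\xi^2.$$
Dividing (8) by $H$ gives
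$$m\lesssim\varepsilon+\frac{\|\xi\|_*^2}m+\min\Big\{R^{-k}\|\varphi\beta\|_1,\ \frac{R^d\|\beta\|_2^2}m\Big\}.$$
Thus either $m\lesssim\varepsilon+\|\xi\|_*$, or both $m\lesssim R^{-k}\|\varphi\beta\|_1$ and $m\lesssim R^{d/2}\|\beta\|_2$ hold. The geometric mean of the last two bounds, with weights $\theta$ and $1-\theta$, eliminates $R$. Taking expectations in (7) proves (5).

To prove (6), take $r=(K_h*f)^+1_C$. Now $e\le\xi$ on $C$, so the last integral in (8) is at most $\int_\Omega\xi^2$. We claim that
$$\min(m,1)\lesssim\varepsilon+\Gamma+\|\xi\|_*.\tag{9}$$
This is clear if $\varepsilon\ge\eta/2$. Otherwise there are two cases.

- *Case 1: $R\ge\rho$.* Dividing (8) by $H$ gives $m\lesssim\varepsilon+\Gamma+\|\xi\|_*^2/m$, hence (9).
- *Case 2: $R<\rho$.* Then $H\lesssim\alpha_2$ and $m\lesssim\alpha_2$, while $q\gtrsim\alpha_2$ for $|x|\ge2\rho$. By (4), $\int_{|x|\ge2\rho}\min(r,1)\ge\eta/2$. The integral on the left of (8) is therefore $\gtrsim\alpha_2\min(\alpha_2,1)$. Dividing by $\alpha_2$ gives $\min(\alpha_2,1)\lesssim\varepsilon+\Gamma+\|\xi\|_*^2/\alpha_2$, hence (9).

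Finally, $\Gamma\le|\int\varphi\beta|+\int\varphi(K_h*f)^-$. A cut-off at the origin writes $\varphi$ as a bounded function plus a smooth function $\Phi$ with $|\nabla^s\Phi|\lesssim1+\varphi$. The bounded part contributes $O(\|\beta\|_1)$ to $\int\varphi\beta$. By Taylor's formula, the smooth part contributes
$$\iint f(x)K(z)\{\Phi(x+hz)-\Phi(x)\}\,dz\,dx=O(h^s).$$
Together with (7) and (9), this proves (6). ∎

By (7), the $L^1$ error can increase only when $\alpha_1<0$. In that event $g^*\in S_\mu$, so $g^*$ solves the equality-constrained problem of [9]. The loss below is therefore not caused by passing to the closure.

### 3.2 The exact rate for signed kernels

Fix $x_0$ with $|x_0|\ge4$ and $\mathbb B(x_0,3)\subset C$. Let $\psi$ be a $C^\infty$ density that is positive exactly on the open unit ball. Put
$$f_0=\psi(\cdot-x_0),\qquad D=\mathbb B(x_0,1/2),\qquad L=|x_0|+1.$$
We begin with two lower bounds. The first converts an excess of moment in the tail into an $L^1$ error. The second shows that the projection cannot remove the noise.

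**Proposition 3.2.** *Let $f\in\mathcal F$ and $\Lambda=\|g^*-f\|_1+\|\hat f-f\|_1$.*

*(i) Suppose that $f\ge\frac14R^{-p-d}f_0(\cdot/R)$ for some $R\ge1$. Let $G=\mathbb B(0,LR)$, and let $W\subset C\setminus G$ satisfy $\int_W\varphi^2\lesssim R^{2k+d}$. Then*
$$\Lambda\gtrsim\min(R^{-p},R^{-k}Z),\qquad\text{where }Z=\int_W\varphi\hat f^+-\int_{C\setminus G}\varphi f.\tag{10}$$

*(ii) Suppose that $f_0/4\le f\le\|\psi\|_\infty$ on $D$. Then $E\|g^*-f\|_1\gtrsim\nu$ for all sufficiently small $h\ge N^{-1/d}$.*

PROOF (i) On $C$ we have $|g^*-(f-q)^+|\le|\hat f-f|$ and $|(f-q)^+-f|\ge\min(|q|,f)$. Hence $\int_C\min(|q|,f)\le\Lambda$. Write $R^{p+d}q(Ry)=a+b\varphi(y)$. Restricting the integral to $RD$ gives
$$R^p\Lambda\gtrsim\int_D\min(|a+b\varphi|,1)\gtrsim\min(|a|+|b|,1).$$
The last step follows by compactness when $|a|+|b|=1$, and then by scaling.

Thus either $\Lambda\gtrsim R^{-p}$, or $|\alpha_1|+\alpha_2R^k\lesssim R^{-d}\Lambda$. In the second case $|q|\lesssim R^{-d-k}\Lambda\varphi$ on $W$, so
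$$\int_W\varphi g^*\ge\int_W\varphi\hat f^+-O(R^k\Lambda).$$
On the other hand, the moment constraint gives
$$\int_W\varphi g^*\le\mu-\int_G\varphi g^*\le\int_{C\setminus G}\varphi f+(LR)^k\Lambda.$$
Hence $Z\lesssim R^k\Lambda$.

(ii) Choose $\lambda_-<1<\lambda_+$ close to $1$, with $\lambda_-^k+\lambda_+^k=2$. Choose a small closed ball $D'$ around $x_0$ such that $\lambda_-D'$, $D'$ and $\lambda_+D'$ are disjoint and interior to $D$. The operator
$$\Delta v(x)=v(\lambda_-x)-2v(x)+v(\lambda_+x)$$
annihilates $q$. With $e=\hat f-f$, we have $|g^*-f|\ge\min(|e-q|,f)$ on $C$. Therefore
$$\|g^*-f\|_1\gtrsim\int_{D'}\min(|\Delta e|,1).$$

Fix $x\in D'$ and let $Y=\Delta(\hat f-\hat f')(x)$, where $\hat f'$ is an independent copy of $\hat f$. Then $Y$ is the mean of $N$ independent centred variables of size $O(h^{-d})$. For small $h$, their variance is $\asymp h^{-d}$, because the three kernels involved have disjoint supports in $D$ and bounded expectations.

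So $EY^2\asymp\nu^2$ and $EY^4\lesssim\nu^4+\nu^6\lesssim\nu^4$. The Paley–Zygmund inequality gives
$$2E\min(|\Delta e(x)|,1)\ge E\min(|Y|,1)\gtrsim\nu.$$
It remains to integrate over $D'$. ∎

**Proposition 3.3 (main result).** *In the model of Section 2.3, let $K$ be signed and let $\sigma$ be given by (1). There is $\bar h>0$ such that, whenever $N^{-1/d}\le h\le\bar h$,*
$$\sup_{f\in\mathcal F}E\|g^*-f\|_1\asymp h^\sigma+(Nh^d)^{-1/2}.\tag{11}$$
*The best rate over these bandwidths is $N^{-\sigma/(2\sigma+d)}$, whereas $\hat f$ attains $N^{-s/(2s+d)}$.*

PROOF *Upper bound.* Since $\int|x|^p|\beta|\lesssim1$, Hölder's inequality gives
$$\int\varphi(K_h*f)^-\le\|\varphi\beta\|_1\lesssim h^{s(1-k/p)}.$$

- *Case 1: $2sk\le pd$.* Then $\sigma=s(1-k/p)$, and (6) applies.
- *Case 2: $2sk>pd$.* Then $s>d/2$, and the Gagliardo–Nirenberg inequality [10] gives
$$\|\beta\|_2\lesssim\|\beta\|_1^{1-d/(2s)}\|\nabla^s\beta\|_1^{d/(2s)}\lesssim h^{s-d/2}.$$
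Since $\sigma=\theta s(1-k/p)+(1-\theta)(s-d/2)$, (5) applies.

*Effect of a cluster.* By continuity, $K\le-\kappa<0$ on some ball $\mathbb B(z_0,2\delta)$. Put $\gamma=\kappa|\mathbb B(0,\delta)|$. Suppose that $n$ observations lie in $\mathbb B(y,\delta h)$ and all the others lie outside $\mathbb B(y,3h)$. Then $\hat f\le-\kappa n/(Nh^d)$ on $\mathbb B(y+hz_0,\delta h)$. The integral of $\hat f$ over $\mathbb B(y,2h)$ is $n/N$, so
$$\int_{\mathbb B(y,2h)}\hat f^-\ge\gamma\frac nN,\qquad\int_{\mathbb B(y,2h)}\hat f^+\ge(1+\gamma)\frac nN.\tag{12}$$

*Choice of the density.* Set
$$w=h^s,\qquad T=h^{-s/p},\qquad R=\max\{1,(T^{2k}h^d)^{1/(2k+d)}\},\qquad A=(T/R)^k.$$
Then $A=\min\{T^k,(T/h)^{kd/(2k+d)}\}$, which tends to infinity as $h\to0$. Moreover
$$Aw=h^\sigma,\qquad A\le(R/h)^{d/2},\qquad R^ph^\sigma=(R/T)^{p-k}\le1.\tag{13}$$
With $\psi_a=a^{-d}\psi(\cdot/a)$, define
$$f=\big(1-\tfrac14R^{-p}-w\big)f_0+\tfrac14R^{-p-d}f_0(\cdot/R)+w\,\psi_{\delta h}(\cdot-Tx_0).$$
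Since $wh^{-s}=wT^p=1$, this density belongs to $\mathcal F$ for large $B$ and small $h$. Its first two components are supported in the closure of $G$. The ball $W=\mathbb B(Tx_0,2h)$ is far from $G$, and $\int_W\varphi^2\lesssim T^{2k}h^d\le R^{2k+d}$. Both parts of Proposition 3.2 therefore apply.

*Lower bound.* The number $n$ of observations in $W$ is binomial with parameters $(N,w)$. Let $\varphi_-$ and $\varphi_+$ be the infimum and supremum of $\varphi$ on $W$. They are $\asymp T^k$, and their ratio tends to one as $h\to0$. By (12),
$$R^{p-k}Z\ge V:=R^{p-k}\{(1+\gamma)\varphi_-\,n/N-\varphi_+w\}.$$
For small $h$,
$$EV\gtrsim R^ph^\sigma,\qquad EV^2\lesssim R^{2p}A^2\Big(w^2+\frac wN\Big)=R^ph^\sigma\Big(R^ph^\sigma+\frac{R^pA}N\Big).$$

Suppose that $\nu\le h^\sigma$. By (13), $1/N\le h^dR^{-2p}$, so $R^pA/N\le(Rh)^{d/2}R^{-p}\le1$. Hence $EV^2\lesssim R^ph^\sigma$. For every $t\in(0,1]$, (10) gives
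$$\Lambda\gtrsim R^{-p}\min(1,V^+)\ge R^{-p}(tV-t^2V^2).$$
A small fixed $t$ yields $E\Lambda\gtrsim h^\sigma$. By (3), and because $h^s=o(h^\sigma)$, we obtain for small $h$
$$E\|g^*-f\|_1+\nu\gtrsim h^\sigma.$$
This inequality is trivial when $\nu>h^\sigma$. Combining it with Proposition 3.2(ii) proves (11). Minimizing over $h$ gives the stated rates. ∎

When $k$ is even, the lower bound also holds for every estimator in $\bar S_\mu$ of the form $(\hat f-q)^+1_C$, where $q$ is a data-dependent polynomial of degree at most $k$. Indeed, the compactness argument of Proposition 3.2(i) applies to the coefficients of $R^{p+d}q(R\,\cdot)$. In (ii), one takes for $\Delta$ a finite difference of order $k+1$ with a small fixed step. Thus the positive-part solutions of [9] with prescribed mean and covariance also obey the lower bound, with $k=2$.

### 3.3 Loss at a single density

The density used above depends on $h$. A polynomial loss remains without this freedom.

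**Proposition 3.4.** *Let $K$ be signed, and let $s-\min(sk/p,\,d/2)<\sigma'<s$. There are a $C^\infty$ density $f\in\mathcal F$ and constants $c,\bar h>0$ such that, whenever $N^{-1/d}\le h\le\bar h$,*
$$E\|g^*-f\|_1\ge c\,(h^{\sigma'}+\nu)\ge c\,N^{-\sigma'/(2\sigma'+d)}.$$
*If $2sk\le pd$, then $\sigma'$ may be arbitrarily close to $\sigma$.*

PROOF Constants may now depend on $\sigma'$. Choose $\tau$ with $s-\sigma'<\tau<\min(sk/p,d/2)$. For a small $\zeta>0$, put
$$h_j=\zeta^j,\qquad T_j=h_j^{-\tau/k},\qquad w_j=h_j^{\sigma'+\tau},$$
$$f=\Big(1-\sum_{j\ge1}w_j\Big)f_0+\sum_{j\ge1}w_j\,\psi_{\delta h_j}(\cdot-T_jx_0).$$
Both $w_jh_j^{-s}$ and $w_jT_j^p$ are at most $h_j^{\sigma'+\tau-s}$, and this exponent is positive. We can therefore fix $\zeta$ so small that:

- $f\in\mathcal F$ and $f\ge f_0/4$;
- the balls $\mathbb B(T_jx_0,3)$, $j\ge1$, and $G=\mathbb B(0,L)$ are pairwise disjoint;
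- $L^k\sum_{j>J}h_j^{\sigma'}\le\frac\gamma4h_J^{\sigma'}$ for every $J$.

Given a small $h$, choose $J$ with $h_J\le h<h_{J-1}$, and let $W=\bigcup_{1\le j\le J}\mathbb B(T_jx_0,2h_{j-1})$. Since $2\tau<d$, we have $\int_W\varphi^2\lesssim1$. Thus (10) applies with $R=1$.

Put $U=\int_W\varphi(\hat f-f)$. The kernels centred at observations from the first $J$ peaks are supported in $W$, and all the others vanish on $W$. Hence
$$\int_W\varphi\hat f=\frac1N\sum_{i=1}^N1_W(X_i)\int K(z)\varphi(X_i+hz)\,dz.$$
By Taylor's formula, the inner integral is $\varphi(X_i)(1+O(h^s))$. So $|EU|\lesssim h^s$ and $\operatorname{Var}U\lesssim T_J^{2k}/N\lesssim\nu^2$.

Let $n$ count the observations from peak $J$, and put $V=\gamma T_J^kn/N$. By (12), $\int_W\varphi\hat f^-\ge V$. Peak $j$ contributes at most $L^kh_j^{\sigma'}$ to $\mu$. Therefore
$$Z\ge V-|U|-\tfrac\gamma4h_J^{\sigma'}.$$
We have $EV=\gamma h_J^{\sigma'}$ and $T_J^k/N\lesssim h^{d-\tau}$. For small $h$, it follows that
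$$EV^2\le EV\,(EV+\gamma T_J^k/N)\le\tfrac12EV.$$
Since $\min(1,V)\ge V-V^2$, we obtain $E\min(1,Z)\ge\frac\gamma4h_J^{\sigma'}-O(h^s+\nu)$.

Finally $h_J\asymp h$ and $\sigma'<s$. So (10) and (3) give $E\|g^*-f\|_1+\nu\gtrsim h^{\sigma'}$ for small $h$, and Proposition 3.2(ii) concludes. ∎

### 3.4 A correction that keeps the rate

The constraint itself does not force the loss. By the triangle inequality, an almost nearest point in $L^1$ at most roughly doubles the error. We give an explicit rule, which adapts the clipping and renormalization of [3] by also cutting the tail.

For $t\in[\mu,\infty]$, let $u_t=\hat f^+1_{C\cap\{\varphi\le t\}}$. The function $I(t)=\int(\varphi-\mu)u_t$ is continuous and non-decreasing, and $I(\mu)\le0$. Take the largest $t$ with $I(t)\le0$, and set $\tilde g=u_t/\int u_t$. If $u_t=0$, let $\tilde g$ be any fixed element of $S_\mu$.

**Proposition 3.5.** *Let $f\in\mathcal P$ have finite moment $\mu=\int\varphi f$, and put $\omega=\int(\varphi-\mu)^+f$. Then $\tilde g\in\bar S_\mu$ and, for every sample,*
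$$\|\tilde g-f\|_1\le2\Big(1+\frac\mu\omega\Big)\|\hat f-f\|_1.$$
*Consequently $\sup_{f\in\mathcal F}E\|\tilde g-f\|_1\lesssim h^s+\nu$, whether or not $K$ is signed.*

PROOF Membership in $\bar S_\mu$ follows from $I(t)\le0$. Put $\varepsilon=\|\hat f-f\|_1$ and $P=\int_{\varphi>t}f$. Then $\|u_t-f\|_1\le\varepsilon+P$ and $\|\tilde g-u_t\|_1=|1-\int u_t|\le\varepsilon+P$. It suffices to show that $P\le\mu\varepsilon/\omega$.

We may assume $P>0$. Then $t<\infty$ and $I(t)=0$, so
$$\int_{\varphi>t}(\varphi-\mu)f=\int_{C\cap\{\varphi\le t\}}(\varphi-\mu)(\hat f^+-f)\le\max(\mu,t-\mu)\,\varepsilon.$$
Under $f$, the conditional mean of $\varphi-\mu$ given $\varphi>t$ is at least $t-\mu$. It is also at least the conditional mean given $\varphi>\mu$, hence at least $\omega$. The left side is therefore at least $\max(\omega,t-\mu)P$. Since $0<\omega=\int(\mu-\varphi)^+f\le\mu$, the bound on $P$ follows.

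On $\mathcal F$ we have $\mu\le1+B$. The measure of $\{|\varphi-\mu|\le c\}$ tends to zero with $c$, uniformly in such $\mu$. As $\mathcal F$ is bounded in $L^{1+1/d}$, this set has probability at most $1/2$ for some fixed $c>0$. Thus $2\omega=\int|\varphi-\mu|f\ge c/2$, and (3) applies. ∎

If equality in the moment constraint is required, the mixture used in Proposition 2.1 moves $\tilde g$ into $S_\mu$ at an arbitrarily small $L^1$ cost.

## 4. APPLICATIONS

### 4.1 Application to mean constraint

Consider positive data with known mean and bounded second moment, such as the salary data mentioned in [9]. Here $C=[0,\infty)$, $d=k=1$ and $p=2$, so $\sigma=(5s-2)/6$. With a signed kernel and an optimized bandwidth, we obtain the following rates.

| $s$ | Rate attained by $\hat f$ and $\tilde g$ | Exact worst-case rate of $g^*$ |
|---|---|---|
| 1 | $N^{-1/3}$ | $N^{-1/4}$ |
| 2 | $N^{-2/5}$ | $N^{-4/11}$ |
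| 4 | $N^{-4/9}$ | $N^{-3/7}$ |

For $s=4$, imposing the true mean costs one full derivative. For $s=2$, the projected Epanechnikov estimate keeps the rate $N^{-2/5}$, by Proposition 3.1. On this class it is therefore polynomially better than the projected estimate built from any continuous, compactly supported fourth-order kernel.

### 4.2 Application to a high-order moment

The exponent $\sigma$ vanishes exactly when $p=k$ and $s\le d/2$. Take for example $d=4$, $s=2$ and $k=p=6$. The raw estimate then attains the rate $N^{-1/4}$ uniformly on $\mathcal F$. With a signed kernel, the worst-case $L^1$ risk of its projection stays bounded away from zero for every bandwidth sequence with $h\to0$ and $Nh^4\to\infty$.

## 5. CONCLUSION

We have determined, up to constants, the worst-case $L^1$ risk of a signed kernel estimate projected in $L^2$ under one true radial moment constraint. Over Sobolev classes with a polynomial tail bound, the projection always loses a power of the sample size, and it can lose uniform consistency. By (6), the loss comes from the moment carried by the negative part of $E\hat f$. It is avoided by using a non-negative kernel, or by removing the excess moment from the tail.
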